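# Online Learning of K-Conservative Transmission over an Arbitrary On/Off Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—A transmitter can send conservatively, which is safe but reveals nothing, or aggressively, which pays only in a good slot and reveals the channel state. On a positively correlated Gilbert-Elliott channel the optimal policy is K-conservative: it backs off for K slots after every failure. We ask whether the best K can be learned when the channel is an arbitrary binary sequence. The obstacle is that the state of a policy depends on slots the learner has not seen. We first show that every K-conservative policy computes a covering number of the set of bad slots. We then give an algorithm whose regret over $T$ slots is $O(T^{2/3}\log^3T)$ against all K-conservative policies at once, with no bound on K. Finally, we prove that every algorithm has worst-case regret $\Omega(T^{2/3}/\log^{19}T)$, even against two policies. The minimax regret is therefore $T^{2/3}$ up to logarithmic factors.**

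## I. Introduction

Backing off for a fixed time after a failure is among the simplest forms of rate adaptation. Wu and Krishnamachari [1], building on Laourine and Tong [2], showed that such a K-conservative policy is optimal on a positively correlated Gilbert-Elliott channel. For an unknown channel they treated each K as a bandit arm. Given a bound on the channel correlation, which limits K to some $K_{max}$, their algorithm learns an approximately optimal arm.

A K-conservative policy makes sense on any channel, so we ask whether the Markov assumption is needed to learn one. We let the channel be any fixed sequence of good and bad slots, and compare the learner's total reward with that of the best K in hindsight. If all states were revealed, every policy could be simulated, and exponential weights would give regret $O(\sqrt{T\log T})$. Here, a learner that skips one transmission of a policy no longer knows when that policy would transmit next. Failures do not restart the channel, and no correlation bound limits K.

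We show that the minimax regret is $T^{2/3}$ up to logarithmic factors. The upper bound covers every K, and the lower bound uses only two values of K, both $O(\log^5T)$. Thus competing with the whole infinite family is essentially no harder than competing with two of its members.

The closest earlier results are the following. For Markov channels, Ortner *et al.* [3] obtain $\tilde O(\sqrt T)$ regret with constants that depend on the chain. On individual sequences our feedback is that of apple tasting [4], where the comparators' actions are known to the learner. Feige, Koren and Tennenholtz [5] introduced competition with stateful policies under bandit feedback, which contains our problem when K is bounded. For $N$ policies with $S$ states they obtain regret $O(\sqrt{NS}\,T\log\log T/\log^{1/4}T)$, and they show that $\Omega(T/\log^{3/2}T)$ is unavoidable for some families. A polynomial saving must therefore use the structure of K-conservative policies. Even given our restart bound (Corollary 3.2), the mini-batching method of Arora, Dekel and Tewari [6] yields only $\tilde O((K_{max}T)^{2/3})$.

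Our lower bound uses the multi-scale random walk and the information argument of Dekel *et al.* [7] for bandits with switching costs. That construction is also used in [5], and switching costs on feedback graphs are characterized in [8]. Our model has no switching cost, so the main task is to build a binary channel that creates one. Our algorithm borrows one-sided rounding from posted pricing [9], paid observations from label-efficient prediction [10], chaining from [11], multilevel sampling from [12], [13], and lazy switching from [14].

Section II gives the model, and Section III the covering structure. Section IV presents the algorithm and its regret bound. Section V proves the lower bound, and Section VI concludes.

## II. Model

The channel is a sequence $s_0,\dots,s_{T-1}$, with $s_t=1$ in a good slot and $s_t=0$ in a bad one. It is fixed in advance and otherwise arbitrary. The transmitter knows $T$ and may randomize. As in [1], it has two actions in each slot:

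- Sending Conservatively (SC) earns $R_1$ and reveals nothing.
- Sending Aggressively (SA) reveals $s_t$. It earns $R_2>R_1$ if $s_t=1$ (a *success*), and $-C<R_1$ otherwise (a *failure*).

We call an SA action a *probe*. Subtract $R_1$ from all rewards and divide by $R_2+C$. Then SC earns $0$ and a probe earns $s_t-c$, where $c=(R_1+C)/(R_2+C)\in(0,1)$. Put $r=1-c$.

We index the K-conservative policy by its *period* $k=K+1$. After a probe at $t$, its next probe is at $t+1$ if $s_t=1$, and at $t+k$ otherwise. A *thread* is a copy of such a policy, started with a probe in some slot. Let $V_k(s)$ be the total reward of the thread of period $k$ started at $0$, and let $V_\infty=0$ be the reward of always sending conservatively. The regret is

$$\mathrm{Reg}(s)=\max_{k\in\{1,2,\dots,\infty\}}V_k(s)-E\Big[\sum_{t\text{ probed}}(s_t-c)\Big].\tag{1}$$

Unlike [1], we do not discount, since a discounted sum ignores all but the beginning of an individual sequence. An upper bound on (1) for all $s$ also applies to every random channel that the transmitter does not influence.

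Both of our bounds use the following notation. For an integer $j\ge1$, let $j^-$ be $j$ with its lowest binary one cleared. Let $P(i)$ be the set of positive terms of $i,i^-,(i^-)^-,\dots$. By [7, Lemma 2], for $1\le i\le n$,

$$|P(i)|\le1+\log_2n,\qquad |\{j\le n:\ j^-<i\le j\}|\le1+\log_2n.\tag{2}$$

## III. Covering Structure of K-Conservative Policies

Consider the thread of period $k$ started at $x\le b$. Let $S_k(x,b)$ and $F_k(x,b)$ count its successes and failures in $[x,b)$. Let $z_1<z_2<\cdots$ be those failures, and define

$$N_k(x,b)=\sum_i\min\{1,(b-z_i)/k\}.$$

**Theorem 3.1:** $F_k(x,b)$ is the least number of intervals of $k$ slots that cover the bad slots of $[x,b)$. Moreover $F_k-1\le N_k\le F_k$, and for $x\le x'\le b$ and $k\le k'$,

$$S_k(x,b)=b-x-kN_k(x,b),\tag{3}$$

$$S_{k'}(x',b)\ge S_k(x,b)-(x'-x)-(k'/k-1)(b-x),\tag{4}$$

$$S_k(x',b)\le S_k(x,b)+k.\tag{5}$$

*Proof:* The slot $z_1$ is the first bad slot from $x$ on, and $z_{i+1}$ is the first bad slot from $z_i+k$ on. So the intervals $[z_i,z_i+k)$ are disjoint and cover the bad slots. No interval of $k$ slots contains two of the $z_i$, so the cover is optimal. Only its last interval can extend beyond $b$, which bounds $N_k$. The uncovered slots of $[x,b)$ are exactly the successes, which gives (3).

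By induction on $i$, each $z_i$ is nondecreasing in $x$ and in $k$. Hence $N_{k'}(x',b)\le N_k(x,b)\le(b-x)/k$, and (4) follows from (3).

For (5), let $y$ be the first probe in $[x',b)$ of the thread started at $x$, or $y=b$ if there is none. Then $y-x'\le k$, so (4) gives $S_k(x,b)\ge S_k(y,b)\ge S_k(x',b)-k$. ■

For an interval $I=[a,b)$, write $S_k(I)=S_k(a,b)$ and

$$X_k(I)=(r+c/k)S_k(I)-c|I|/k.$$

**Corollary 3.2:** For any thread of period $k$ started at or before $a$, the number of successes in $I$ is within $k$ of $S_k(I)$. Its reward in $I$ is within $k+1$ of $X_k(I)$.

*Proof:* Let $x$ be its first probe in $I$, or $x=b$ if there is none. Then $0\le x-a\le k$, so (4) and (5) give the first claim. By (3), its reward $rS-cF$ equals

$$(r+c/k)S-c|I|/k+c\big[(x-a)/k-(F-N)\big].$$

The bracket lies in $[-1,1]$, and $r+c/k\le1$. ■

Two threads of the same period may never probe the same slot, but their rewards nearly agree. Inequality (4) also limits how much $S_k$ can vary with $k$, and this will remove the need for $K_{max}$.

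## IV. Online Learning for an Arbitrary Channel

The transmitter can run several threads at once by probing whenever any of them does. An extra thread costs at most its number of failures. We use extra threads to estimate the rewards of all policies.

Assume $T\ge2$, and let $h$ be the power of two with $T^{1/3}\le h<2T^{1/3}$. Put $H=h^2$ and $\Lambda=1+\log_2h$. Time is divided into at most $h$ *epochs* of $H$ slots, followed by fewer than $H$ leftover slots. When discussing one epoch we number its slots $[0,H)$. All constants in this section are absolute.

### A. Arms and Scores

For $Q=1,2,4,\dots,H$, *band* $Q$ consists of the integers in $(Q/2,Q]$ if $Q\le h$, and of the multiples of $Q/h$ in $(Q/2,Q]$ if $Q>h$. Members of bands are called *arms*. Each band has at most $h$ arms, and there are at most $H$ arms in all. An arm is *short* if $k\le h$ and *long* otherwise.

For a long arm $k$ in band $Q$ and a power of two $w\in[h,2Q]$, let

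$$U_k(w)=\max\{S_k(x,H):\ 0\le x\le Q,\ w\text{ divides }x\}.$$

Thus $U_k(2Q)=S_k(0,H)$. The threads appearing in $U_k(h)$ form the *comb* of $k$. Define the count $Y_k$ and the score $G_k$ of an arm in the epoch by

$$\begin{aligned}&Y_k=S_k(0,H),&&G_k=(r+c/k)Y_k-cH/k&&\text{if $k$ is short},\\&Y_k=U_k(h),&&G_k=rY_k&&\text{if $k$ is long}.\end{aligned}\tag{6}$$

Note that $|G_k|\le H$.

**Lemma 4.1:** For every $k\in\{1,2,\dots,\infty\}$ there is an arm $\bar k$ such that, in every epoch, the policy of period $k$ earns at most $G_{\bar k}+3h$.

*Proof:* For $k\le h$, take $\bar k=k$ and use Corollary 3.2.

For $h<k\le H$, round $k$ up to an arm $\bar k$, in band $Q$ say. Then $\bar k/k-1\le2/h$. The policy's first probe in the epoch is at some $x<Q$. Rounding $x$ up to a multiple of $h$ and applying (4) gives $U_{\bar k}(h)\ge S_k(x,H)-3h$.

For $k>H$, take $\bar k=H$. If the policy does not probe in the epoch, it earns $0\le G_H$. Otherwise its first probe $x$ satisfies $S_k(x,H)=S_H(x,H)$, and we round $x$ as before. ■

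### B. Estimating the Scores

We split the function $k\mapsto Y_k$ on band $Q$ into *pieces* $\phi$, each with an interval $I_\phi$ and a size $w_\phi$. A dyadic interval is a set $[i2^j,(i+1)2^j)\subseteq[0,H)$. There are three kinds of pieces:

1. For each dyadic $I$ with $|I|=Q$: $\phi(k)=S_k(I)$, with interval $I$ and size $Q$.
2. For each dyadic $I$ with $|I|>Q$ and halves $I',I''$: $\phi(k)=S_k(I)-S_k(I')-S_k(I'')$, with interval $I$ and size $Q$.
3. If $Q>h$, for each $w=h,2h,4h,\dots,Q$: $\phi(k)=U_k(w)-U_k(2w)$, with interval $[0,H)$ and size $w$.

The pieces of a band telescope to $Y_k$. Summing over all bands,

$$\sum_\phi|I_\phi|=O(H\Lambda^2).\tag{7}$$

List the arms of the band as $k_1<k_2<\cdots$. By convention, every function on the band is zero at a dummy arm $k_0$.

**Lemma 4.2:** Every piece satisfies

$$|\phi(k)|\le w_\phi,\qquad\sum_{j\ge1}|\phi(k_j)-\phi(k_{j-1})|\le10|I_\phi|.$$

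One value $\phi(k)$ can be measured by threads that run inside $I_\phi$ and fail at most $4|I_\phi|/w_\phi$ times in total.

*Proof:* The first bound is trivial for the first kind and follows from Corollary 3.2 for the second. A piece of the third kind is nonnegative. If $w<Q$, round the best start up to a multiple of $2w$ and use (4). If $w=Q$, use (5).

For the second bound, let $f(k)$ be $S_k(I)$, or $U_k(w)$ with $I=[0,H)$. By (4), the function $f(k)+2|I|k/Q$ is nondecreasing on the band, and its values lie in $[0,3|I|]$. Hence $f$ has total variation at most $5|I|$. Adding this over the terms of $\phi$ gives the claim.

Finally, a thread in band $Q$ fails at most $2|I_\phi|/Q$ times in $I_\phi$. The first two kinds need at most two threads, and the third at most $2Q/w$. ■

An *atom* $a=(\phi,j)$ consists of a piece and the index of an arm in its band. It inherits the interval $I_a=I_\phi$ and the size $w_a=w_\phi$. Its value and scope are

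$$D_a=\phi(k_j)-\phi(k_{j^-}),\qquad\mathcal V_a=\{k_i:\ j\in P(i)\}.$$

Telescoping along $P(i)$, and using (2), (7) and Lemma 4.2, we get

$$Y_k=\sum_{a:\,k\in\mathcal V_a}D_a,\qquad|D_a|\le2w_a,\qquad\sum_a|D_a|=O(H\Lambda^3).\tag{8}$$

The last sum runs over the atoms of *all* arms, yet it exceeds the epoch length only by a logarithmic factor.

Let $p$ be a distribution on the arms, fixed at the start of the epoch. Select each atom independently with probability

$$q_a=\min\Big\{1,\ \frac{w_a}{h}\Big(p(\mathcal V_a)+\frac1h\Big)\Big\},\tag{9}$$

and measure the selected atoms. Put $\hat D_a=D_a/q_a$ if $a$ is selected, and $\hat D_a=0$ otherwise. Define

$$\hat Y_k(t)=\sum_{a:\ k\in\mathcal V_a,\ I_a\subseteq[0,t)}\hat D_a,\qquad M_k(t)=\hat Y_k(t)-E\hat Y_k(t).$$

The transmitter knows $\hat Y_k(t)$ before slot $t$, and $E\hat Y_k(H)=Y_k$. Expectations within an epoch are conditional on $p$.

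**Lemma 4.3:**

(a) The measuring threads fail $O(h\Lambda^3)$ times in expectation.

(b) Always $|\hat D_a-D_a|\le2H$. For all $k$ and $t$,

$$\mathrm{Var}\,M_k(t)=O(H^2\Lambda^3),\qquad\sum_kp_k\,\mathrm{Var}\,M_k(t)=O(hH\Lambda^3).$$

(c) For short $k$, $|E\hat Y_k(t)-S_k(0,t)|=O(h\Lambda)$.

*Proof:* (a) An atom costs at most $8|I_a|/w_a$ failures. By (2), the sum of $p(\mathcal V_a)+1/h$ over the atoms of one piece is at most $\Lambda+1$. Now use (9) and (7).

(b) Atoms with $q_a=1$ have no error. For the others, (8) and (9) give

$$|\hat D_a-D_a|\le\frac{|D_a|}{q_a}\le2H,\qquad\mathrm{Var}\,\hat D_a\le\frac{D_a^2}{q_a}\le\frac{2h|D_a|}{p(\mathcal V_a)+1/h}.$$

The two quantities to be bounded are thus at most $2h^2\sum_a|D_a|$ and $2h\sum_a|D_a|$, respectively.

(c) Let $k$ be in band $Q$. The interval $[0,t)$ consists of $O(\Lambda)$ maximal dyadic intervals $I$ of length at least $Q$, and fewer than $Q$ further slots. The mean $E\hat Y_k(t)$ is the sum of $S_k(I)$ over these intervals. Apply Corollary 3.2 to each of them. ■

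Set $\eta=1/(C_0H\Lambda^2)$, where $C_0$ is a large absolute constant. Then $2\eta H\le1$ and $\eta^2\mathrm{Var}\,M_k(t)\le1$. By (b), Bernstein's inequality and a union bound, the event

$$\mathcal E=\{\eta|M_k(t)|\le1\text{ for all }k,t\}$$

fails with probability at most $h^{-20}$. Since $q_a\ge1/H$, (8) also gives $\eta|M_k(t)|=O(H\Lambda)$ always.

### C. The Algorithm

Short arms are cheap to restart, so we can switch among them during an epoch. Long arms rarely fail, so we can keep their combs running throughout.

Merge the long arms into one option $*$, of mass $p_*=\sum_{k\text{ long}}p_k$. Draw two long arms independently with probabilities $p_k/p_*$ and run their combs. Let $X_*(t)=\hat X_*(t)$ be $r$ times the number of good slots in $[0,t)$ that these combs probe. For short $k$, put

$$X_k(t)=X_k([0,t)),\qquad\hat X_k(t)=(r+c/k)\hat Y_k(t)-ct/k.$$

On the options $j\in\{1,\dots,h,*\}$, define

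$$\psi(x)_j=\frac{p_je^{x_j}}{\sum_ip_ie^{x_i}},\qquad\mu_t=\psi(\eta\hat X(t)).$$

---

**Algorithm 1** Randomized policy: EXP-ML (multilevel exponential weights)

**Initialization:** Let $p$ be uniform on the arms.

**for** each epoch **do**

1. Select atoms by (9) and draw the two combs. Run their threads during the epoch.
2. Draw $J_0$ from $\mu_0$. Before each later slot $t$, draw $J_t$ given $J_{t-1}$ from a maximal coupling of $\mu_{t-1}$ and $\mu_t$.
3. On each maximal stretch in which $J_t$ equals a short arm $k$, also run a fresh thread of period $k$.
4. At the end of the epoch, form $\hat G_k$ by substituting $\hat Y_k(H)$ for $Y_k$ in (6). Multiply each $p_k$ by $e^{\eta\hat G_k}$ and normalize.

**end for**

Send conservatively in the leftover slots.

---

Write $\Phi(p,G)=\eta^{-1}\ln\sum_kp_ke^{\eta G_k}$.

**Lemma 4.4:** The expected reward in an epoch is at least $\Phi(p,G)-O(h\Lambda^3)$.

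*Proof:* Let $\Delta_t=X(t+1)-X(t)$, whose entries lie in $[-1,1]$. On a stretch with $J_t=k$ short, the fresh thread earns $\sum_t\Delta_t(k)$ up to $O(h)$, by Corollary 3.2. On a stretch with $J_t=*$, the successes of the combs earn $\sum_t\Delta_t(*)$. The combs fail $O(h)$ times, by the count in Lemma 4.2. Together with Lemma 4.3(a), this bounds the expected reward below by

$$E\sum_t\langle\mu_t,\Delta_t\rangle-O(h)\,E[\text{number of changes of }J_t]-O(h\Lambda^3).\tag{10}$$

The first two derivatives of $\psi_j$ in a direction $y$ are $\psi_j(y_j-\bar y)$ and $\psi_j((y_j-\bar y)^2-v)$, where $\bar y$ and $v$ are the mean and variance of $y$ under $\psi$. When $\|x\|_\infty=O(1)$ we have $\psi(x)_j=O(p_j)$. The two derivatives then have $\ell_1$ norms

$$O\Big(\sum_jp_j|y_j|\Big)\quad\text{and}\quad O\Big(\sum_jp_jy_j^2\Big).\tag{11}$$

The vector $\eta X(t)$ is always bounded in this way, and so is $\eta\hat X(t)$ on $\mathcal E$.

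*Changes of option.* On $\mathcal E$, (11) gives

$$\sum_t\|\mu_{t+1}-\mu_t\|_1=O(\eta)\Big(H+\sum_a|\hat D_a|\Big).$$

By (8), the right side has mean $O(\Lambda)$. Off $\mathcal E$ there are at most $H$ changes. So the second term of (10) is $O(h\Lambda)$.

*Estimation noise.* Condition on the combs, which fixes $X$. Let $\nu_t=\psi(\eta X(t))$ and $y=\eta(\hat X(t)-X(t))$. Expand $\mu_t-\nu_t$ to first order in $y$. By Lemma 4.3(c), the mean of the linear term has norm $O(\eta h\Lambda)$. The remainder has norm $O(\sum_jp_jy_j^2)$ on $\mathcal E$, and $O(H\Lambda)$ always. Hence Lemma 4.3(b) gives

$$\|E\mu_t-\nu_t\|_1=O\big(\eta h\Lambda+\eta^2hH\Lambda^3+H\Lambda h^{-20}\big)=O(1/h).$$

Replacing $\mu_t$ by $\nu_t$ in (10) therefore costs $O(h)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ and telescoping now give

$$\sum_t\langle\nu_t,\Delta_t\rangle\ge\frac1\eta\ln\Big(\sum_{k\le h}p_ke^{\eta G_k}+p_*e^{\eta X_*(H)}\Big)-\eta H.\tag{12}$$

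*The combs.* Let $G',G''\in[0,H]$ be the scores of the two sampled long arms. Since $X_*(H)\ge\max\{G',G''\}$ and $\eta H\le1$,

$$EX_*(H)\ge EG'+\tfrac12E|G'-G''|\ge EG'+\eta\,\mathrm{Var}\,G'\ge\eta^{-1}\ln Ee^{\eta G'}.$$

The right side of (12) is convex and increasing in $X_*(H)$. By Jensen's inequality, its mean is at least $\Phi(p,G)-\eta H$. ■

**Theorem 4.5:** For every $c\in(0,1)$ and every channel sequence, EXP-ML has regret $O(T^{2/3}\log^3T)$.

*Proof:* The error $\eta(\hat G_k-G_k)$ is a sum of independent centered terms bounded by one. Therefore

$$Ee^{\eta(\hat G_k-G_k)}\le e^{\eta^2\mathrm{Var}\,M_k(H)}\le1+2\eta^2\,\mathrm{Var}\,M_k(H).$$

By Jensen's inequality, $|\eta G_k|\le1$ and Lemma 4.3(b),

$$E\Phi(p,\hat G)\le\Phi(p,G)+O(\eta hH\Lambda^3)=\Phi(p,G)+O(h\Lambda).$$

By Lemma 4.4, each epoch thus earns at least $E\Phi(p,\hat G)-O(h\Lambda^3)$. The update in step 4 makes these potentials telescope over the epochs $e$. For every arm $\bar k$,

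$$\sum_e\Phi(p^{e},\hat G^{e})\ge\sum_e\hat G^{e}_{\bar k}-\eta^{-1}\ln H.$$

Take expectations, and use $E\hat G^e_{\bar k}=G^e_{\bar k}$ and Lemma 4.1. The regret is at most

$$\eta^{-1}\ln H+h\cdot O(h\Lambda^3)+H=O(H\Lambda^3).\qquad■$$

## V. A Matching Lower Bound

In this section $T$ is large and constants may depend on $c$.

**Theorem 5.1:** For every $c\in(0,1)$ there are two periods $k_A,k_B=O(\log^5T)$ with the following property. Every randomized transmitter has, on some channel sequence, expected reward at most

$$\max\{V_{k_A},V_{k_B}\}-\Omega(T^{2/3}/\log^{19}T).$$

It suffices to exhibit a random sequence, generated independently of the transmitter, on which every deterministic transmitter loses this much on average.

In our channel two policies collect the same prizes but pay separate tolls. A transmitter that follows both pays twice. One that skips a policy's toll loses track of that policy, and must waste probes to find it again. This acts as a switching cost.

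### A. Two Policies That Meet Rarely

Let $\ell=\lceil C_1\log T\rceil$ and $m=\lceil C_2\ell^2\rceil$, for large constants $C_1,C_2$. Put

$$g=2m\ell,\qquad k_A=mg,\qquad k_B=(m+1)g,\qquad L=m^2g.$$

Let $A$ and $B$ be the threads with these periods started at $0$. A *common probe* is a slot probed by both. After one, they continue together up to a common failure. Let $\mathcal N_t$ be the event that there are no $\ell$ consecutive good slots before $t$.

**Lemma 5.2:** If there is a common failure at $e$, $e<v<e+L$, and $\mathcal N_v$ holds, then $v$ is not a common probe.

*Proof:* Suppose it is. Let $i$ and $j$ count the failures of $A$ and $B$ in $[e,v)$, so that $1\le i,j<m$. Then $v-e=ik_A+S'=jk_B+S''$, where the success counts $S',S''$ lie in $[0,m\ell]$. Since $g>m\ell$, this forces $im=j(m+1)$. Then $m$ divides $j$, a contradiction. ■

On an i.i.d. Bernoulli($c$) channel, let $\Gamma_j$ count a thread's successes before its $j$-th failure. It is a sum of $j$ independent geometric variables of mean $\gamma=c/(1-c)$. The local limit theorem [15] gives

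$$\max_x\Pr(\Gamma_j=x)=O(j^{-1/2}),\qquad\Pr(\Gamma_j=x)=\Omega(j^{-1/2})\ \text{ if }|x-j\gamma|=O(\sqrt j),\tag{13}$$

for integers $x$ and large $j$.

**Lemma 5.3:** There is $L'=O(\log^{26}T)$, with $L'\ge L$, such that the following holds on an i.i.d. Bernoulli($c$) channel. Two running threads with periods in $\{k_A,k_B\}$, in any states, probe a common slot within $L'$ slots with probability at least $1-T^{-20}$.

*Proof:* Let $u$ be the present slot, and put $v=u+k_B^3$. Take a thread of period $k$ whose next probe is at $x\in[u,u+k)$, and let $j=\lfloor(v-x)/(k+\gamma)\rfloor=\Theta(k_B^2)$. The thread probes $v$ if $\Gamma_j=v-x-jk$. By (13), this has probability $\Omega(1/k_B)$.

Until they first meet, the two threads read different slots and so evolve as independent threads. They therefore meet by $v$ with probability $\Omega(k_B^{-2})$. Repeat this trial $O(k_B^2\log T)$ times, and note that $k_B=O(\log^5T)$. ■

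### B. The Channel

Divide time into $n=\lfloor T/(4L')\rfloor$ blocks of $4L'$ slots, plus a remainder. Block $i$ has up to three *special* slots:

- The *prize* $z_i$ is the first common probe in the first $L'$ slots of the block, if there is one.
- If the ensuing common failure $e_i$ satisfies $e_i<z_i+\ell$, the *tolls* are $u_i^A=e_i+k_A$ and $u_i^B=e_i+k_B$.

All three lie in the first half of the block. A slot probed by neither $A$ nor $B$ is *empty*, and all remaining slots are *ordinary*. The kind of a slot is determined by the earlier states, so the channel can be generated in order.

Let $\delta\le\min\{c,1-c\}/6$ be a positive constant, fixed below. Put $\epsilon=n^{-1/3}/\log T$ and $\sigma=\delta/(C_3\log T)$, with $C_3$ large. Draw a uniform sign $\chi$, and identify $A$ with $+1$ and $B$ with $-1$. Following [7], let $W_0=0$ and $W_i=W_{i^-}+\zeta_i$, with independent $\zeta_i\sim N(0,\sigma^2)$.

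Given $\chi$, $W$ and the past, slot $t$ is good with probability $c+\theta_t$, where

$$\theta_t=\begin{cases}-c&\text{at an empty slot},\\0&\text{at an ordinary slot},\\3\delta&\text{at a prize},\\-\delta+\mathrm{clip}(W_i+d\chi\epsilon)&\text{at the toll }u_i^d,\ d\in\{A,B\}.\end{cases}\tag{14}$$

Here clip is projection onto $[-\delta/2,\delta/2]$. We realize the ordinary slots as $s_t=\omega_t$ for an i.i.d. Bernoulli($c$) sequence $\omega$, and use separate bits for the special slots. The expected reward of any causal policy is the expected sum of $\theta_t$ over its probes.

Let $\mathcal R$ be the event that all of the following hold:

- $\mathcal N_T$ holds and every block has a prize.
- $|W_i|\le\delta/4$ for all $i$, so no clipping occurs.
- For each block and each $k\in\{k_A,k_B\}$, the $k$ threads of period $k$ started in the first $k$ slots of the block's second half, and driven by $\omega$, merge before the block ends.

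Every slot is good with conditional probability at most $(1+c)/2$, and $\mathrm{Var}\,W_i\le\sigma^2(1+\log_2n)$ by (2). With Lemma 5.3, this gives $\Pr(\mathcal R)\ge1-T^{-10}$ for large $C_1,C_3$. On $\mathcal R$, neither thread probes the other's toll, by Lemma 5.2.

### C. The Cost of Losing Track

For $u<t$, let $\mathcal H_{u,t}$ be generated by $\chi$, $W$, all states before $u$, and the states of the slots that $A$ probes in $[u,t)$.

**Lemma 5.4:** There is $\kappa>0$, depending only on $c$, such that on the event that $u$ is a toll of $B$,

$$\Pr(B\text{ probes }t,\ \mathcal N_t\mid\mathcal H_{u,t})\le1-\kappa.$$

The same holds with $A$ and $B$ exchanged.

*Proof:* Put $u'=\max\{u,t-L/2\}$. It suffices to condition on the larger field $\mathcal H_{u',t}$.

First suppose that special slots in $[u',t)$ behave as ordinary ones. After conditioning, the bits of $\omega$ in this window that $A$ does not read are still i.i.d.

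Let $\tau$ be the first of the two slots $t-k_B$ and $t-1$ that $B$ probes. If it exists, then $\tau\ge u'$. This is clear when $u'=t-L/2$. When $u'=u$, it holds because $B$ is silent in $(u-k_B,u)$.

On $\mathcal N_t$, $B$ cannot probe both of these slots. So it probes $t$ only if $\tau$ exists and $s_\tau$ has a prescribed value: $0$ if $\tau=t-k_B$, and $1$ if $\tau=t-1$. The probability that this happens at a slot $\tau$ not read by $A$ is at most $\max\{c,1-c\}$.

It remains to bound the probability that $\mathcal N_t$ holds and a given $v\in\{t-k_B,t-1\}$ is a common probe. If $t-u<L/2$, Lemma 5.2 with $e=u-k_B$ excludes this. Otherwise $u'=t-L/2$. A common probe in $[u',v-\ell]$ would lead to a common failure before $v$, again contradicting Lemma 5.2. So the first common probe from $u'$ on lies in $(v-\ell,v]$.

Up to that probe, $B$ agrees with a thread that reads fresh independent bits at the slots of $A$, and hence runs on an i.i.d. channel. Let $x$ be its first probe from $u'$ on. Let $j\le m/2$ be its number of failures from $x$ up to, but excluding, the common probe. Then

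$$0\le v-x-jk_B-\Gamma_j<2\ell,\qquad\Gamma_j\le j\ell.$$

Since $(m/2+2)\ell<k_B$, the index $j$ must be the fixed number $\lfloor(v-x)/k_B\rfloor\ge m/4$. By (13), the event has probability $O(\ell/\sqrt m)$. For large $C_2$, the two choices of $v$ contribute at most $\min\{c,1-c\}/2$ in total.

The complement of the event in the lemma thus has conditional probability at least $\min\{c,1-c\}/2$. Now restore the special slots. The window contains at most six, and each multiplies the likelihood by a factor in $[1/2,3/2]$. So $\kappa=3^{-6}\min\{c,1-c\}/2$ works. The proof with the threads exchanged is identical. ■

Fix $\delta=c\kappa^2/12$ and a deterministic transmitter. Call its probe at $t$ *$B$-blind* if $A$ does not probe $t$ and, for some toll $u<t$ of $B$, all its probes in $[u,t)$ are at slots probed by $A$. Define *$A$-blind* symmetrically.

Call a block *double* if the transmitter probes both tolls, *void* if it probes neither, and *wrong* if it probes only the toll of $-\chi$. A *theft* is a void block $i<n$ after which it probes $z_{i+1}$. We write $\#$ for the corresponding counts, and $\#\text{empty}$ for the number of its probes at empty slots.

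**Lemma 5.5:** For $d\in\{A,B\}$,

$$E\,\#d\text{-blind}\le\kappa^{-1}E\,\#\text{empty}+o(1),\qquad E\,\#\text{theft}\le2\kappa^{-2}E\,\#\text{empty}+o(1).$$

*Proof:* Split the event that the probe at $t$ is $B$-blind according to the earliest toll $u$ that witnesses it. Each part is $\mathcal H_{u,t}$-measurable, because the transmitter sees only slots of $A$ in $[u,t)$. By Lemma 5.4,

$$\Pr(t\text{ is probed and empty})\ge\kappa\Pr(t\text{ is a $B$-blind probe})-\Pr(\mathcal N_t\text{ fails}).$$

Sum over $t$, and argue symmetrically for $A$.

For a theft in block $i$, on $\mathcal R$, let $t\le z_{i+1}$ be the transmitter's first probe after $u_i^A$. Different thefts give different $t$. If $t<u_i^B$, this probe is $A$-blind. Otherwise it is *doubly blind*, meaning that for some $i$ we have $u_i^B<t$ and no probe in $[u_i^A,t)$.

Split the event that a probe at $t$ is doubly blind according to the earliest such $u=u_i^B$. Each part is determined by the states before $u$. A doubly blind probe is $A$-blind whenever $B$ does not probe $t$. Lemma 5.4 therefore gives

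$$\kappa\,E\,\#\text{doubly blind}\le E\,\#A\text{-blind}+o(1).$$

Hence $E\,\#\text{theft}\le(1+\kappa^{-1})E\,\#A\text{-blind}+o(1)$, and the second claim follows from the first. ■

### D. Proof of Theorem 5.1

Let $R$ be the expected reward of thread $\chi$ minus that of the transmitter.

*Accounting.* On $\mathcal R$, group the tolls of block $i<n$ with the prize $z_{i+1}$, and compare the sums of $\theta_t$. Every toll lies in $[-3\delta/2,-\delta/2]$. The transmitter falls behind thread $\chi$ by at least:

- $0$ if it pays only the toll of $\chi$;
- $2\epsilon$ in a wrong block;
- $\delta/2$ in a double block;
- $3\delta/2$ in a void block, less $3\delta$ if there is a theft.

Each empty probe costs a further $c$. By Lemma 5.5 and the choice of $\delta$, thefts recover at most half of this cost in expectation, up to $o(1)$. So, with $R'=R+C_4$ for a suitable constant $C_4$,

$$R'\ge1+E\Big[\tfrac c2\,\#\text{empty}+\tfrac\delta2(\#\text{double}+\#\text{void})+2\epsilon\,\#\text{wrong}\Big].\tag{15}$$

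*Switches.* Consider the transmitter's first probe from $u_i^A$ on. Put $d_i=B$ if it is at $u_i^B$, and $d_i=A$ in all other cases. Call block $i$ *clean* if that probe is at the toll of $d_i$, and all later probes in the block are at slots probed by $d_i$. Otherwise call it *dirty*. Let

$$Z=\#\text{dirty}+|\{i<n:\ d_i\ne d_{i+1}\}|.$$

Work on $\mathcal R$. If a dirty block has only the toll of $A$ paid, it contains a later probe off $A$. Such a probe before $u_i^B$ is empty, and the first one after $u_i^B$ is $B$-blind. If a dirty block has only the toll of $B$ paid, its first probe off $B$ after $u_i^A$ is $A$-blind. All other dirty blocks are double or void.

If blocks $i$ and $i+1$ are clean and $d=d_{i+1}\ne d_i$, there is a $d$-blind probe in $(u_i^d,u_{i+1}^d]$. Every other change of $d_i$ is adjacent to a dirty block. Lemma 5.5 and (15) therefore give

$$1+EZ=O(R').\tag{16}$$

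*Information.* We describe an observer who knows $\omega$ and the prize bits, and simulates the transmitter block by block.

1. It computes the states of $A$ and $B$ at the start of block $i>1$ by running a thread of each period on $\omega$ through the second half of block $i-1$.
2. It simulates the block until the transmitter's first probe from $u_i^A$ on, or until the block ends. This determines $d_i$ without using either toll bit.
3. It reads $y_i=W_i+d_i\chi\epsilon$ and the toll bit of $d_i$. Using this bit and then $\omega$, it follows thread $d_i$ and answers the transmitter's probes.
4. As soon as the block proves dirty, it reads the other toll bit, which lets it generate the whole block. If the block has no tolls, it sets $d_i=A$ and reads $y_i$ and both bits.

On $\mathcal R$ the simulation is exact. In particular, step 1 is correct because the threads merge, which erases the effect of an unread toll bit. So (16) also holds for the simulated run.

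Let $\mathbb P_\pm$ be the law of everything the observer reads, given $\chi=\pm1$. Set $d_0=y_0=0$. Given $\chi$ and the earlier record,

$$y_i\sim N\big(y_{i^-}+(d_i-d_{i^-})\chi\epsilon,\ \sigma^2\big).$$

This contributes at most $8\epsilon^2/\sigma^2$ to the relative entropy, and only if $d_i\ne d_{i^-}$. By (2), there are at most $(1+\log_2n)(1+Z)$ such indices.

Given $y_i$, the first toll bit has the same law under both signs. The second has mean $c-\delta+\mathrm{clip}(y_i-2d_i\chi\epsilon)$, so it contributes $O(\epsilon^2)$ per dirty block. The chain rule, $E[Z\mid\chi=1]\le2EZ$ and (16) give

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=O(\epsilon^2R'\log^3T).$$

*Conclusion of the proof.* If this divergence exceeds $1/2$, then $R'=\Omega(\epsilon^{-2}/\log^3T)$.

Otherwise Pinsker's inequality bounds the total variation distance by $1/2$. The observer's $d_i$ then differs from $\chi$ with probability at least $1/4$, for each $i$. On $\mathcal R$, such a block is wrong or dirty. Hence $E\,\#\text{wrong}\ge n/4-EZ-o(1)$, and (15) and (16) give $R'=\Omega(\epsilon n)$.

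In both cases $R'=\Omega(n^{2/3}/\log T)$. Since $n=\Omega(T/\log^{26}T)$, we obtain $R=\Omega(T^{2/3}/\log^{19}T)$. ■

## VI. Conclusion

A transmitter can compete with the best K-conservative policy without a channel model and without a bound on K. The minimax regret is $T^{2/3}$ up to logarithmic factors, for every choice of rewards with $-C<R_1<R_2$. The upper bound rests on the monotonicity of covering numbers. The lower bound shows that losing track of a policy imposes a switching cost, although changing actions is free.

The exact power of the logarithm remains open. Our two hard policies grow slowly with $T$, so the rate for a fixed $K_{max}$ is also open. Finally, we have assumed that the channel does not react to the transmitter, and a reactive jammer would need a different analysis.

## References

[1] Y. Wu and B. Krishnamachari, "Online learning to optimize transmission over an unknown Gilbert-Elliott channel," *WiOpt*, 2012.

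[2] A. Laourine and L. Tong, "Betting on Gilbert-Elliot channels," *IEEE Transactions on Wireless Communications*, 2010.

[3] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," *ALT*, 2012. arXiv:1209.2693.

[4] D. P. Helmbold, N. Littlestone, and P. M. Long, "Apple tasting," *Information and Computation*, vol. 161, 2000.

[5] U. Feige, T. Koren, and M. Tennenholtz, "Chasing ghosts: Competing with stateful policies," *FOCS*, 2014. arXiv:1407.7635.

[6] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," *ICML*, 2012. arXiv:1206.6400.

[7] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," *STOC*, 2014. arXiv:1310.2997.

[8] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, and T. Koren, "The price of partial information with switching costs: A complete characterization for feedback graphs," arXiv:2606.03851, 2026.

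[9] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," *FOCS*, 2003.

[10] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Transactions on Information Theory*, vol. 51, 2005.

[11] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz, "Algorithmic chaining and the role of partial feedback in online nonparametric learning," *COLT*, 2017.

[12] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, vol. 56, 2008.

[13] A.-L. Haji-Ali, F. Nobile, and R. Tempone, "Multi-index Monte Carlo: When sparsity meets sampling," *Numerische Mathematik*, vol. 132, 2016.

[14] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," *COLT*, 2010.

[15] B. V. Gnedenko and A. N. Kolmogorov, *Limit Distributions for Sums of Independent Random Variables*, Addison-Wesley, 1954.
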